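# Nearly Tight Bounds for Parallel Convex Optimization at Fixed Accuracy in the Worst-Case Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of $K$ parallel local queries are needed to minimize a 1-Lipschitz convex function, to a fixed accuracy, over the unit ball of a $d$-dimensional normed space. For the box and polynomial $K$, the answer is about $d^{1/3}$, and to our knowledge no harder norm was known. We show that for all $d$ and $K$ there is a norm in which accuracy $1/8$ requires $\Omega(\sqrt{d/\ln(dK)})$ rounds, even for randomized algorithms. Conversely, for $d^C\le K\le e^d$ with $C$ an absolute constant, $O(\ln d\,\sqrt{d/\ln K})$ rounds of randomized first-order queries suffice in every norm. The transition between the two exponents is governed by the type 2 constant. In the same range of $K$, the worst case over spaces with type 2 constant at most $\beta$ is $\Theta((\beta^2d/\ln K)^{1/3})$, provided that $C\sqrt{\ln K}\le\beta\le(d/\ln K)^{1/4}$. Our hard norms are obtained by the probabilistic method, and our upper bounds count only oracle calls.

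## 1 Introduction

Consider minimizing a 1-Lipschitz convex function over the unit ball of a $d$-dimensional normed space, to a small fixed accuracy. For sequential algorithms, the hardest geometry is the box, i.e., the $\ell_\infty$ ball. It requires $\Omega(d)$ queries, and the center of gravity method uses $O(d)$ queries in any norm [NY83].

Nemirovski [Nem94] proved that, with $K$ queries per round, the box still requires $\Omega((d/\ln(dK))^{1/3})$ rounds. Diakonikolas and Guzmán [DG20] extended this to randomized algorithms, by means of a general theorem that applies in any normed space. Chakrabarty, Graur, Jiang and Sidford [CGJS23] then showed that the exponent $1/3$ is correct for the box. Lower bounds of order $\sqrt d$ are also known, but they require accuracy around $d^{-1/4}$ or finer (see Section 1.3). This raises a question:

> *At fixed accuracy, is the box also the hardest geometry for parallel algorithms?*

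We show that it is not. The general theorem of [DG20] cannot give more than $(d/\ln K)^{1/3}$ in any space. The true worst case is $(d/\ln K)^{1/2}$, up to a factor $\ln d$, for all $K$ between a fixed polynomial in $d$ and $e^d$.

### 1.1 Our Results

Let $\mathrm{Compl}(\mathbf E,K,\varepsilon)$ be the number of rounds that a randomized first-order algorithm needs in the space $\mathbf E$, and let $T_2(\mathbf E)$ be the Gaussian type 2 constant. Both are defined in Section 1.4.

**Main Theorem.** *There are absolute constants $c,C>0$ such that the following hold for $d\ge2$ and $d^C\le K\le e^d$.*

1. *Over all $d$-dimensional normed spaces,*
$$c\sqrt{\frac d{\ln K}}\ \le\ \max_{\mathbf E}\mathrm{Compl}(\mathbf E,K,1/8)\ \le\ C\ln d\,\sqrt{\frac d{\ln K}}.$$

2. *If $C\sqrt{\ln K}\le\beta\le(d/\ln K)^{1/4}$, then over all $d$-dimensional spaces with $T_2(\mathbf E)\le\beta$,*
$$\max_{\mathbf E}\mathrm{Compl}(\mathbf E,K,1/8)=\Theta\Big(\Big(\frac{\beta^2d}{\ln K}\Big)^{1/3}\Big).$$

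| Geometry | Lower bound | Upper bound |
|---|---|---|
| Box | $\Omega((d/\ln K)^{1/3})$ [Nem94, DG20] | $\tilde O(d^{1/3})$ [CGJS23] |
| Worst space with $T_2\le\beta$ | $\Omega((\beta^2d/\ln K)^{1/3})$ | $O((\beta^2d/\ln K)^{1/3})$ |
| Worst space | $\Omega((d/\ln K)^{1/2})$ | $O((d/\ln K)^{1/2}\ln d)$ |

*Table 1: Rounds at a small fixed accuracy, for $K$ and $\beta$ as in the Main Theorem. The last two rows are proved here.*

The lower bounds hold for every local oracle, allow queries anywhere in the space, and rule out even an exponentially small probability of success. The upper bounds use only values and subgradients at feasible points. They extend to every accuracy $\varepsilon$, with polynomial dependence on $1/\varepsilon$.

The hard space depends on $K$, but it is also hard for all smaller batch sizes. Taking $K\approx d^{\ln d}$ gives one sequence of spaces that requires $\Omega(\sqrt d/\ln d)$ rounds for every polynomial batch size.

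The construction also applies to objectives with $\kappa$-Hölder gradients. It forces $M/2$ rounds at accuracy $c(M\ln M)^{-\kappa}$ once $d\ge CM^2\ln(dK)$. Up to logarithms, the corresponding bound of [DG20] for the box needs dimension $M^3\ln K$.

### 1.2 Overview of the Techniques

**Main Ideas in the Lower Bound.** The usual hard instance is $\max_{i\le M}[\langle z_i,x\rangle-i\delta]$, with hidden random unit vectors $z_i$ and $\delta\approx1/M$. A constant optimality gap requires a solution of Euclidean length $\sqrt M$. Among $K$ queries of that length, some have inner product about $\sqrt{M\ln K/d}$ with a hidden vector. Keeping this below $\delta$ forces $M^3\ln K\lesssim d$.

We draw the hidden vectors from a large public codebook, and choose the norm so that every feasible point is a short vector plus a combination of codewords of total weight at most $M$. We then replace $\langle z_v,x\rangle$ by a convex function $h_v(x)$. This function first removes the other codewords from $x$, at a small price, and evaluates $z_v$ on the short remainder. It stays close to $\langle z_v,x\rangle$, but it can fluctuate $\sqrt M$ times less as $v$ varies.

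The algorithm knows the codebook, and every $h_v$ depends on all of it, so concentration does not apply directly. However, each value $h_v(x)$ is certified by at most $d$ other codewords. This restores enough independence to treat all $x$ at once.

**Main Ideas in the Upper Bound.** We keep a convex set that contains a good solution, and repeatedly move the iterate a small step toward a target in this set. A step is safe if the target survives the cuts obtained near the *new* iterate. One batch of Gaussian samples supplies these cuts for all targets in a Euclidean ball. We therefore need to list, before the round, at most $K^{1/4}$ or so balls, one of which will contain a surviving target.

Our target is the Steiner point. If the Gaussian width of the set barely decreases, the new Steiner point is close to a Steiner point of the old set computed under a shifted Gaussian. The key lemma shows that these shifted Steiner points have small metric entropy in the norm of $\mathbf E$. This is what gives the correct dependence on $K$.

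### 1.3 Related Work

**Lower Bounds for Parallel Convex Optimization.** Bubeck, Jiang, Lee, Li and Sidford [BJLLS19] proved the Euclidean bound $\tilde\Omega(\min\{\varepsilon^{-2},\sqrt d\})$ by adding a wall function to Nemirovski's instance. Later work treats higher-order smoothness [CGM24] and truncated $\ell_p$ balls [NSB26]. None of these bounds exceeds $d^{1/3}$ at fixed accuracy. We keep the offsets of [Nem94] and the outer norm term of [DG20].

Appendix B.5 of [SCO26] reports a recent result for polynomial $K$: at accuracy $d^{-\alpha}$, with fixed $\alpha\ge1/4$, the number of rounds is $d^{1/2+o(1)}$ on every convex body. We know this result only through that account. In view of it, we do not claim the exponent $1/2$ in our upper bound as new for polynomial $K$. Our contributions are that this exponent is reached at constant accuracy, the dependence on $K$ up to $e^d$, and the dependence on the type 2 constant.

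**Parallel Algorithms.** Reusing Gaussian samples throughout a ball is due to [BJLLS19], and [CGJS23] adapted the noise level to the $\ell_\infty$ norm. Our type 2 upper bound combines this approach with John's theorem. The algorithm also draws on level methods [LNN95] and on the implicit steps of [MS13]. Charging the movement of the Steiner point to the loss of width comes from convex body chasing [BKLLS20]. Steiner points are used for sequential optimization in [LGD+26].

**Convex Geometry and Sample Compression.** Our unit balls are variants of the random bodies between polytopes and zonotopes studied in [GLSW02]. The use of small certificates to recover independence is the sample compression idea of [LW86]. The entropy lemma combines Pisier's argument for $K$-convexity [Pis89] with the Gaussian shift from Talagrand's proof of the dual Sudakov inequality [LT91].

### 1.4 Notation and Preliminaries

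**Vector Spaces.** Let $\mathbf E=(\mathbb R^d,\|\cdot\|)$, with $d\ge2$, unit ball $\mathcal B$ and dual norm $\|\cdot\|_*$. Given an inner product, we write $|\cdot|$ for its norm, $\mathcal D$ for its unit ball, and $g$ for a standard Gaussian vector. The constant $T_2(\mathbf E)$ is the least $\beta$ such that
$$\mathbb E\Big\|\sum_i g_ix_i\Big\|^2\le\beta^2\sum_i\|x_i\|^2$$
for all finite families $(x_i)$, where the $g_i$ are independent standard normal variables. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Algorithms and Oracles.** Unless stated otherwise, objectives $f:\mathbf E\to\mathbb R$ are convex and 1-Lipschitz in $\|\cdot\|$. An $\varepsilon$-solution is a point $x\in\mathcal B$ with $f(x)\le f^*+\varepsilon$, where $f^*=\min_{\mathcal B}f$.

An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. A $K$-parallel algorithm makes at most $K$ queries per round, chosen from earlier answers and its own randomness. It succeeds when it queries an $\varepsilon$-solution.

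**Notion of Complexity.** Fix a measurable local oracle that returns $f(x)$ and a subgradient $\nabla f(x)$. Then $\mathrm{Compl}(\mathbf E,K,\varepsilon)$ is the least number of rounds within which some $K$-parallel algorithm succeeds on every objective with probability at least $2/3$.

### 1.5 Organization of the Paper

Section 2 states a general lower bound and a general upper bound. Section 3 applies them to prove the Main Theorem, and Section 4 lists open questions. Appendix A collects the standard facts that we use. Appendices B and C contain the remaining proofs.

## 2 General Complexity Bounds

We first explain why a new lower bound argument is needed. The hypotheses below are conditions (b)–(d) of the general theorem in [DG20] (Theorem 2.2 in the arXiv version), with $a=\mu\varepsilon$. That theorem concludes that $M$ rounds are necessary.

**Proposition 2.1.** *Let $z_1,\dots,z_M\in\mathbf E^*$ be independent random vectors, $a,\alpha>0$, and $\gamma\in(0,1/2)$. Suppose that:*

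- *with probability at least $1-\gamma$, every convex combination of the $z_i$ has dual norm greater than $4a$;*
- *$\mathbb P[\langle z_i,x\rangle\ge s]\le e^{-\alpha s^2}$ for all $i$, $x\in\mathcal B$ and $s>0$;*
- *$16\sqrt{\ln(MK/\gamma)/\alpha}\le a/M$.*

*Then $M^3\ln(MK/\gamma)\le d$.*

Our general lower bound allows convex pieces in place of affine ones. At each point, most pieces must nearly agree with one another, but their common value may depend on the point.

**Theorem 2.2.** *Let $M\ge2$ and $n,N\ge1$ be integers, and let $\delta=1/(10M)$. Suppose that $h_1,\dots,h_N$ are convex functions on $6\mathcal B$ with the following properties.*

- *(a) Each $h_v$ is 2-Lipschitz and satisfies $h_v(x)\le\|x\|+0.1$.*
- *(b) For every $I\subseteq[N]$ with $|I|\le M$, some $x\in\mathcal B$ satisfies $h_v(x)\le-0.49$ for all $v\in I$.*
- *(c) For every $x\in5\mathcal B$, there is a set $\mathrm{Exc}(x)$ of at most $n$ indices such that*
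$$h_v(x)\ge-0.11\quad\text{and}\quad|h_v(x)-h_w(x)|\le\delta/2\qquad\text{for all }v,w\notin\mathrm{Exc}(x).$$

*Then there is a distribution over objectives on which every $K$-parallel algorithm, with any local oracle, finds a $1/8$-solution within $M/2$ rounds with probability at most $(4MKn/N)^{M/2}$.*

For the upper bound, we call a nonempty compact convex subset of $\mathcal B$ a *localizer*.

**Theorem 2.3.** *Let $\varepsilon\in(0,1/2]$, $K\ge(d/\varepsilon)^C$ and $\tau\in(0,1]$. Fix any inner product, and set*
$$\eta=\frac\varepsilon9,\qquad k=\frac{\ln K}4,\qquad\sigma=\frac\eta{2\,\mathbb E\|g\|},\qquad\rho=\frac{\sigma\sqrt k}\tau.$$
*Suppose that each localizer $P$ has a potential $\Psi(P)\in[0,S]$, nondecreasing under inclusion, and a list $\mathcal N(P)$ of at most $4e^k$ points. Suppose also that, for all localizers $P'\subseteq P$,*
$$\Psi(P')\ge\Psi(P)-1\quad\Longrightarrow\quad P'\cap\big(\mathcal N(P)+\rho\mathcal D+\eta\mathcal B\big)\ne\emptyset.\tag{2.1}$$
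*Then*
$$\mathrm{Compl}(\mathbf E,K,\varepsilon)\le S+\tau^{-1}\ln(1/\eta)+3,$$
*provided that the right-hand side is at most $K$. The algorithm queries only points of $\mathcal B$.*

## 3 Parallel Convex Optimization in the Worst-Case Norm

### 3.1 Lower Bounds for Nonsmooth Optimization

Let $M\ge2$ and $N\ge d^6$ be integers, let $1\le R\le\sqrt M$, and assume that
$$MR\lambda\le10^{-4},\qquad\text{where }\lambda:=4\sqrt{(\ln N)/d}.\tag{3.1}$$
Draw codewords $z_1,\dots,z_N$ independently and uniformly from the Euclidean unit sphere. Define
$$Q=\mathrm{conv}\Big(R\mathcal D\ \cup\ \Big\{\sum_{w\in I}\pm z_w:\ |I|\le M\Big\}\Big),$$
$$\mathcal B=Q\cap\{x:\ |\langle z_w,x\rangle|\le1\text{ for all }w\},$$
and let $\mathbf E$ be the space with unit ball $\mathcal B$.

For $A\subseteq[N]$, put
$$\phi_A(z,x)=\min_{|u|\le14R,\ a\in\mathbb R^A}\Big\{\langle z,u\rangle+\lambda\|a\|_1+100\Big|x-u-\sum_{w\in A}a_wz_w\Big|^2\Big\}.\tag{3.2}$$
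The convex pieces are
$$h_v(x)=\phi_{[N]\setminus\{v\}}(z_v,x).$$
The choice $R=1$ gives the hardest space. Larger values of $R$ bring the space closer to Euclidean.

**Lemma 3.1.** *With positive probability, the functions $h_v$ satisfy the hypotheses of Theorem 2.2 with $n=65d^3$, and*
$$\frac{|x|}{\sqrt{2M}}\le\|x\|\le|x|\quad\text{for all }x,\qquad T_2(\mathbf E)\le C\sqrt{\ln N}+\frac{\sqrt{2M}}R.\tag{3.3}$$

**Theorem 3.2.** *Let $K\ge1$ and $\beta\ge C\sqrt{\ln(dK)}$, and let $M$ be an integer with*
$$2\le M\le c\min\Big\{\Big(\frac d{\ln(dK)}\Big)^{1/2},\ \Big(\frac{\beta^2d}{\ln(dK)}\Big)^{1/3}\Big\}.$$
*There are a $d$-dimensional space with $T_2(\mathbf E)\le\beta$ and a distribution over objectives such that every $K$-parallel algorithm, with any local oracle, finds a $1/8$-solution within $M/2$ rounds with probability at most $(dK)^{-M}$.*

*Proof.* Take $N=(dK)^6$ and $R=\max\{1,3\sqrt M/\beta\}$. Then $R\le\sqrt M$, and (3.1) holds if $c$ is small enough. Fix a codebook as in Lemma 3.1. Each of the two terms bounding $T_2(\mathbf E)$ in (3.3) is at most $\beta/2$.

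By (3.1), $260M\le d$. Hence $4MKn/N\le d^4K/N\le(dK)^{-2}$, and Theorem 2.2 gives the claim. ∎

This proves both lower bounds in the Main Theorem. For the first, take $\beta$ large. If no $M\ge2$ is admissible, the bounds are trivial, since at least one round is always needed.

### 3.2 Upper Bounds for Nonsmooth Optimization

When the type 2 constant is small, a list with one point suffices.

**Theorem 3.3.** *For every $\mathbf E$, $\varepsilon\in(0,1/2]$ and $K\ge(d/\varepsilon)^C$,*
$$\mathrm{Compl}(\mathbf E,K,\varepsilon)\le C\ln(1/\varepsilon)\Big[1+\Big(\frac{T_2(\mathbf E)^2\,d}{\varepsilon^2\ln K}\Big)^{1/3}\Big].$$

*Proof.* Let $\mathcal D$ be the ellipsoid of least volume containing $\mathcal B$. By (F2), $g$ has the same distribution as $\sum_i\sqrt{c_i}\,g_iu_i$, where $\|u_i\|=1$ and $\sum_ic_i=d$. Thus $\mathbb E\|g\|\le T_2(\mathbf E)\sqrt d$.

Let $p(P)$ be the point of $P$ with least Euclidean norm. Set $\mathcal N(P)=\{p(P)\}$ and $\Psi(P)=(1-|p(P)|^2)/\rho^2$. For $P'\subseteq P$, the projection inequality gives
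$$|p(P')-p(P)|^2\le|p(P')|^2-|p(P)|^2.$$
Hence (2.1) holds, with $S=\tau^2/(\sigma^2k)$.

Choose $\tau=\min\{1,(\sigma^2k)^{1/3}\}$, so that $S\le1/\tau$, and apply Theorem 2.3. The resulting number of rounds is at most $K$, because $T_2(\mathbf E)\le\sqrt d$. ∎

For a general norm we need longer lists. Define the smoothed support function
$$H_P(u)=\mathbb E\max_{z\in P}\langle g+u,z\rangle.$$
It is convex and differentiable, and $\nabla H_P(u)\in P$. The value $H_P(0)$ is the Gaussian width of $P$, and $\nabla H_P(0)$ is its Steiner point.

**Lemma 3.4.** *Let $\eta\in(0,1]$, $k>0$ and $r=\eta/(28\lceil\log_2d\rceil)$. For every localizer $P$, the set $\{\nabla H_P(u):|u|\le r\sqrt k\}$ can be covered by at most $4e^k$ translates of $\eta\mathcal B$.*

**Theorem 3.5.** *For every $\mathbf E$, $\varepsilon\in(0,1/2]$ and $K\ge(d/\varepsilon)^C$,*
$$\mathrm{Compl}(\mathbf E,K,\varepsilon)\le C\ln(1/\varepsilon)\Big[1+\frac{\ln d}\varepsilon\sqrt{\frac d{\ln K}}\Big].$$

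*Proof.* Use the inner product from (F3), and write $\omega=\mathbb E\|g\|_*$. Let $\mathcal N(P)$ be the centers of the cover in Lemma 3.4. Put $D=\rho r\sqrt k$ and $\Psi(P)=H_P(0)/D$. Since $0\le H_P(0)\le\omega$, we may take $S=\tau\omega/(\sigma rk)$.

To check (2.1), let $P'\subseteq P$ satisfy $H_{P'}(0)\ge H_P(0)-D$, and let $s=\nabla H_{P'}(0)\in P'$. For all $u$,
$$H_P(u)\ge H_{P'}(u)\ge H_P(0)-D+\langle s,u\rangle.$$
It follows that $H_P(u)-\langle s,u\rangle+\rho|u|$ has a minimizer $u$. Comparing its value with the value at $0$ gives $|u|\le D/\rho=r\sqrt k$. The optimality condition gives $|\nabla H_P(u)-s|\le\rho$. Therefore $s\in\mathcal N(P)+\rho\mathcal D+\eta\mathcal B$.

Choose $\tau=\min\{1,(\sigma rk/\omega)^{1/2}\}$, so that $S\le1/\tau$. By (F3),
$$\frac\omega{\sigma r}\le\frac{Cd\ln^2d}{\varepsilon^2}.$$
Theorem 2.3 now gives the stated bound, which is at most $K$. ∎

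Theorems 3.3 and 3.5 with $\varepsilon=1/8$ complete the proof of the Main Theorem.

### 3.3 Smooth and Weakly Smooth Optimization

The quadratic term in (3.2) makes each piece smooth. Only the outer maximum and the norm term remain to be smoothed.

**Theorem 3.6.** *Let $\kappa\in(0,1]$ and $K\ge1$, and let $M$ be an integer with $2\le M\le c\sqrt{d/\ln(dK)}$. There are a $d$-dimensional space and a distribution over convex functions satisfying*
$$\|\nabla f(x)-\nabla f(y)\|_*\le\|x-y\|^\kappa\qquad\text{for all }x,y,$$
*such that every $K$-parallel algorithm, with any local oracle, finds a $c(M\ln M)^{-\kappa}$-solution within $M/2$ rounds with probability at most $(dK)^{-M}$.*

The conditional gradient method has error $O(M^{-\kappa})$ after $M$ sequential queries in any norm (see [GN15]). For fixed $\kappa$, Theorem 3.6 is therefore tight up to a factor $\ln M$ in the number of rounds.

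## 4 Conclusion

At fixed accuracy and for $d^C\le K\le e^d$, the exponent $1/3$ in the lower bounds of [Nem94, DG20] can be raised to $1/2$ by changing the norm, and no further.

Three questions remain open here. The first is whether the factor $\ln d$ in the Main Theorem is necessary. The second is the correct dependence on $\varepsilon$, for which we do not claim that Theorem 3.5 is tight. The third is whether an unconditional or symmetric norm can be polynomially harder than the box. Our example has no such coordinate structure.

## A Additional Background

We use the following standard facts; see [LT91, Pis89].

**(F1) Lévy's inequality.** Let $d\ge4$, let $z$ be uniform on the unit sphere, and let $\psi$ be $L$-Lipschitz with median $m$. Each of the events $\psi(z)\ge m+Lt$ and $\psi(z)\le m-Lt$ has probability at most $e^{-dt^2/4}$.

**(F2) John's theorem.** If $\mathcal D$ is the ellipsoid of least volume containing $\mathcal B$, then $|x|\le\|x\|\le\sqrt d\,|x|$. Moreover, $\sum_ic_iu_iu_i^\top=I$ for some $c_i>0$ and vectors with $\|u_i\|=|u_i|=1$.

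**(F3) The $\ell$-position** (Lewis, Figiel–Tomczak-Jaegermann, Pisier). Every $\mathbf E$ admits an inner product for which $\mathbb E\|g\|\cdot\mathbb E\|g\|_*\le Cd\ln d$.

**(F4) Nets.** Every subset of the unit ball of a $d$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^d$.

**(F5) Gaussian shifts.** For measurable $A$ and vectors $a,b$,
$$\mathbb P[b+g\in A]\ge e^{-|a-b|^2}\,\mathbb P[a+g\in A]^2.$$
This follows by applying Cauchy–Schwarz to the density ratio.

The next lemma is a form of Pisier's argument. We include the proof to fix the constants.

**Lemma A.1.** *For measurable $\varphi:\mathbb R^d\to\mathcal B$, let $U_r\varphi(y)=\mathbb E\,\varphi(ry+\sqrt{1-r^2}\,g)$. If $0\le r\le1/4$, then*
$$\mathbb E\big\|U_r\varphi(g)-\mathbb E\varphi(g)\big\|\le7r\lceil\log_2d\rceil.$$

*Proof.* We work in the Gaussian space $L_2(\mathbf E)$. The Hermite expansion gives $U_s\varphi=\sum_{j\ge0}s^j\varphi_j$ for $|s|<1$, where $\varphi_0=\mathbb E\varphi(g)$. Each $U_s\varphi$ has norm at most 1. Hermite projections are contractions for Hilbert-valued functions, so (F2) shows that each $\varphi_j$ has norm at most $\sqrt d$.

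Let $m=\lceil\log_2d\rceil$. For $|s|\le1/2$, the sum of the terms with $j>m$ has norm at most $2\sqrt d\,|s|^{m+1}\le2|s|$. Hence $p(s)=\sum_{j\le m}s^j\varphi_j$ has norm at most 2 on $[-1/2,1/2]$.

Apply Bernstein's inequality for polynomials to $p$ composed with each functional of norm one. This gives
$$\|p'(s)\|\le\frac{2m}{\sqrt{1/4-s^2}}\le5m\qquad(|s|\le1/4).$$
Thus $U_r\varphi-\varphi_0$ has norm at most $5mr+2r\le7mr$. ∎

## B Proofs of the General Bounds

### B.1 Proof of Proposition 2.1

With probability at least $1/2$, the average $\bar z$ of the $z_i$ has dual norm greater than $4a$. In that case, $\langle\bar z,x\rangle>2a$ for some $x$ in a fixed $1/2$-net of $\mathcal B$ of size at most $5^d$. For this $x$, we have $\sum_i(\langle z_i,x\rangle_+)^2\ge4Ma^2$.

Integrating the tail bound gives $\mathbb E\exp(\alpha(\langle z_i,x\rangle_+)^2/2)\le2$. By independence, Markov's inequality and a union bound,
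$$1/2\le5^d\,2^M\exp(-2\alpha Ma^2).$$
Let $\Lambda=\ln(MK/\gamma)\ge\ln2$. The third hypothesis says that $\alpha a^2\ge256M^2\Lambda$. Hence
$$512M^3\Lambda\le d\ln5+(M+1)\ln2\le2d+2M^3\Lambda,$$
and $M^3\Lambda\le d$. ∎

### B.2 Proof of Theorem 2.2

**The instance.** Draw $v_1,\dots,v_M$ independently and uniformly from $[N]$. Define
$$f_0(x)=\|x\|-2,\qquad f_i(x)=\tfrac12\big(h_{v_i}(x)-i\delta\big)\quad(i\in[M]).$$
Let $f=\max_{0\le i\le M}f_i$ on $6\mathcal B$, and $f=f_0$ elsewhere.

By (a), $f_0\ge f_i+0.2$ for all $i\ge1$ when $4.5\le\|x\|\le6$. Thus $f$ is convex and 1-Lipschitz near every point, and hence globally. Queries outside $5\mathcal B$ reveal nothing about the instance.

**The optimality gap.** By (b), $f^*\le-0.245$. If $x\in\mathcal B$ and $v_i\notin\mathrm{Exc}(x)$ for some $i$, then
$$f(x)\ge\tfrac12(-0.11-M\delta)=-0.105\ge f^*+0.14.\tag{B.1}$$
So a $1/8$-solution $x$ must satisfy $v_i\in\mathrm{Exc}(x)$ for every $i$.

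**What a round reveals.** By conditioning on its randomness, we may assume that the algorithm is deterministic. Let $X_t$ be the union of the sets $\mathrm{Exc}(x)$ over the queries $x\in5\mathcal B$ of round $t$. Then $|X_t|\le Kn$. In round $t$, we disclose the following information.

1. We disclose $(i,v_i)$ for every undisclosed $i$ with $v_i\in X_t$. We call these indices *lucky*.
2. We then disclose $(i_0,v_{i_0})$ for the smallest remaining index $i_0$, if there is one.

Any index $j$ that is still undisclosed satisfies $j>i_0$, and neither $v_j$ nor $v_{i_0}$ lies in $X_t$. By (c), at each query $x\in5\mathcal B$ of this round,
$$f_j(x)\le f_{i_0}(x)-\delta/4.\tag{B.2}$$
By continuity, the disclosed pieces determine $f$ near every query. By locality and induction, the disclosures therefore determine all answers, and hence the next batch of queries.

**The probability of success.** Assume that $4MKn/N<1$, as otherwise there is nothing to prove. Let $t\le M/2$. Given the disclosures before round $t$, the undisclosed $v_i$ are independent and uniform on $[N]\setminus\bigcup_{s<t}X_s$. This set has at least $N/2$ elements. So each undisclosed index becomes lucky in round $t$ independently, with conditional probability at most $2Kn/N$.

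Fix $J\subseteq[M]$. Summing over the at most $(M/2)^{|J|}$ ways of assigning rounds to its elements, the probability that all of them become lucky is at most $(MKn/N)^{|J|}$.

Each round discloses at most one index that is not lucky. In a round that queries a $1/8$-solution, all remaining indices are lucky. Success within $M/2$ rounds therefore requires at least $M/2$ lucky indices. This has probability at most $2^M(MKn/N)^{M/2}$. ∎

### B.3 Proof of Theorem 2.3

For $y\in\mathbf E$, write $L_y(z)=f(y)+\langle\nabla f(y),z-y\rangle$. This is a 1-Lipschitz affine minorant of $f$.

**The algorithm.** First query $0$. Then run one copy of the procedure below for each level
$$\ell=f(0)+2\eta-j\eta,\qquad j=0,\dots,\lfloor1/\eta\rfloor,$$
with all copies in parallel. Each copy starts from $x=0$ and $P=(1-2\eta)\mathcal B$. It performs $\lfloor S\rfloor+\lceil\tau^{-1}\ln(1/\eta)\rceil$ rounds, and stops early if $P$ becomes empty. A round consists of four steps.

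1. For each $p\in\mathcal N(P)$, fix an $\eta$-net $G_p$, in the norm $\|\cdot\|$, of the set $(p+\rho\mathcal D)\cap(1-\eta)\mathcal B$. Choose it inside that set, with $|G_p|\le(3/\eta)^d$.
2. For each $p\in\mathcal N(P)$, draw $\lfloor e^{2k}\rfloor$ independent copies of $(1-\tau)x+\tau p+\sigma g$. Query those that lie in $\mathcal B$, and let $Y$ be the set of these queries.
3. If some $z\in\bigcup_pG_p$ satisfies $L_y(z)\le\ell+2\eta$ for all $y\in Y$, choose one and replace $x$ by $(1-\tau)x+\tau z$. We call this a *move*.
4. Replace $P$ by $P'=\{z\in P:L_y(z)\le\ell\text{ for all }y\in Y\}$.

Finally, query the last iterate of every copy. Each round uses at most $4(1+1/\eta)e^{3k}\le K$ queries, and every iterate lies in $(1-\eta)\mathcal B$.

Since $f(0)-1\le f^*\le f(0)$, some copy has $f^*+2\eta\le\ell\le f^*+3\eta$. We analyze that copy. If $x^*$ minimizes $f$ over $\mathcal B$, then $f((1-2\eta)x^*)\le\ell$. Hence $(1-2\eta)x^*$ always belongs to $P$, and this copy never stops early.

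**There are many moves.** The potential drops by more than 1 in at most $\lfloor S\rfloor$ rounds. In any other round, (2.1) gives $z'\in P'$, $p\in\mathcal N(P)$ and $z''\in p+\rho\mathcal D$ with $\|z'-z''\|\le\eta$.

Then $z''\in(1-\eta)\mathcal B$, so some $z\in G_p$ satisfies $\|z-z'\|\le2\eta$. This $z$ passes the test in Step 3. There are thus at least $\tau^{-1}\ln(1/\eta)$ moves.

**All moves are safe.** Let $\xi$ have the distribution of $\sigma g$ conditioned on $\|\sigma g\|\le\eta$. By Markov's inequality, the conditioning event has probability at least $1/2$. For $z\in G_p$, put $x'=(1-\tau)x+\tau z$, and call $z$ *safe* if
$$\mathbb P_\xi\big[L_{x'+\xi}(z)>\ell+2\eta\big]\le\eta.$$

Condition on the earlier rounds, and suppose that $z\in G_p$ is not safe. The set
$$A=\{y\in x'+\eta\mathcal B:\ L_y(z)>\ell+2\eta\}$$
lies in $\mathcal B$ and satisfies $\mathbb P[x'+\sigma g\in A]\ge\eta/2$. The sampling center $(1-\tau)x+\tau p$ is within Euclidean distance $\tau\rho=\sigma\sqrt k$ of $x'$. By (F5), each sample drawn for $p$ falls in $A$ with probability at least $\eta^2e^{-k}/4$.

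Hence $z$ passes the test with probability at most $\exp(-\eta^2e^k/8)$. There are at most $K$ rounds, so the probability that any move uses an unsafe point is at most
$$K\cdot4e^k(3/\eta)^d\exp(-\eta^2e^k/8)\le1/3.$$
The last inequality uses $e^{4k}=K\ge(d/\varepsilon)^C$.

**Safe moves make progress.** Let $F(x)=\mathbb Ef(x+\xi)$. Since $\xi$ is symmetric and $\|\xi\|\le\eta$, we have $f\le F\le f+\eta$.

Consider a safe move from $x$ to $x'$, and put $y=x'+\xi=(1-\tau)(x+\xi)+\tau(z+\xi)$. Then
$$f(y)=L_y(y)\le(1-\tau)f(x+\xi)+\tau\big(L_y(z)+\eta\big).$$
We always have $L_y(z)\le f(z)\le\ell+2$. Safety therefore gives $\mathbb EL_y(z)\le\ell+4\eta$. Taking expectations and using $\ell\le f^*+3\eta$, we obtain
$$F(x')-f^*-8\eta\le(1-\tau)\big(F(x)-f^*-8\eta\big).$$
Initially, $F(0)-f^*-8\eta\le1$. After at least $\tau^{-1}\ln(1/\eta)$ safe moves, $f(x)\le F(x)\le f^*+9\eta=f^*+\varepsilon$. ∎

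## C Omitted Proofs from Section 3

### C.1 Proof of Lemma 3.1

Let $\delta=1/(10M)$. Condition (3.1) implies $10^4M\le1/\lambda\le\sqrt d$. By definition, $e^{-d\lambda^2/4}=N^{-4}$.

Each $h_v$ is convex, being a partial minimum of a jointly convex function. We identify two events of high probability and then verify the lemma on their intersection.

**First event: incoherence.** By (F1) and a union bound, with probability at least $1-N^{-2}$,
$$|\langle z_v,z_w\rangle|\le\lambda\qquad\text{for all }v\ne w.\tag{C.1}$$

**Second event: most pieces agree on a net.** Let $\Gamma$ be a fixed Euclidean $(\delta/16)$-net of $8\sqrt M\,\mathcal D$, with
$$|\Gamma|\le(1+2560M^{3/2})^d\le N^d.$$
Put $n_0=32d^3$. Say that $x\in\Gamma$ *splits* if, for some real $b$, there are at least $n_0$ *low* indices with $h_v(x)\le b$ and at least $n_0$ *high* indices with $h_v(x)\ge b+\delta/4$. We claim that
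$$\mathbb P[\text{some }x\in\Gamma\text{ splits}]\le2N^{-3d}.\tag{C.2}$$

For each $v$, the minimum defining $h_v(x)$ is attained with $a$ supported on a set $S_v$ of at most $d$ indices. To see this, fix the optimal $u$ and the optimal vector $\sum_wa_wz_w$. Minimizing $\|a\|_1$ is then a linear program with $d$ equality constraints, and we take a basic optimal solution.

Suppose that $x$ splits. Choose $2d$ low indices and $2d$ high indices, independently and uniformly from the respective sets. For any ordered pair $(v,w)$ of these choices, the event $w\in S_v\cup\{v\}$ has probability at most $(d+1)/n_0$. There are fewer than $16d^2$ ordered pairs, so some outcome avoids all these events.

This outcome is a set $V$ of $2d$ low and $2d$ high indices such that $S_v\cap V=\emptyset$ for every $v\in V$. Consequently,
$$h_v(x)=\phi_{[N]\setminus V}(z_v,x)\qquad(v\in V).\tag{C.3}$$
Indeed, the right-hand side minimizes over a smaller set that still contains an optimal solution.

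Now fix $x\in\Gamma$ and two disjoint index sets $V_-,V_+$ of size $2d$, and let $V=V_-\cup V_+$. Condition on the codewords outside $V$. The function $\psi(z)=\phi_{[N]\setminus V}(z,x)$ is then fixed. It is $14R$-Lipschitz, because $|u|\le14R$ in (3.2). The values $\psi(z_v)$, $v\in V$, are independent.

Suppose that every value indexed by $V_+$ exceeds every value indexed by $V_-$ by at least $\delta/4$. Then either all of the former are at least $\delta/8$ above the median of $\psi$, or all of the latter are at least $\delta/8$ below it. By (3.1),
$$\frac{\delta/8}{14R}=\frac1{1120MR}\ge\lambda.$$
So (F1) bounds the probability of this separation by $2(N^{-4})^{2d}$.

By (C.3), a split produces such a separation for some triple $(x,V_-,V_+)$. There are at most $N^d\cdot N^{4d}$ triples, which proves (C.2).

From now on, fix a codebook that satisfies (C.1) and for which no point of $\Gamma$ splits.

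**The norm.** By (C.1), a signed sum of at most $M$ distinct codewords has squared length at most $M+M^2\lambda\le2M$. Since $1\le R\le\sqrt M$,
$$\mathcal D\subseteq\mathcal B\subseteq Q\subseteq\sqrt{2M}\,\mathcal D.$$
This is the first part of (3.3).

For the second part, let $G=\sum_ig_ix_i$ with $\sum_i\|x_i\|^2=1$. Then
$$\|G\|\le\max_w|\langle z_w,G\rangle|+|G|/R.$$
Each $\langle z_w,G\rangle$ is a centered Gaussian variable of variance at most 1, so the maximum has $L_2$ norm at most $C\sqrt{\ln N}$. Also, $\mathbb E|G|^2\le2M$. This gives the bound on $T_2(\mathbf E)$.

**The pieces are close to linear.** We show that
$$|h_v(x)-\langle z_v,x\rangle|\le1/400\qquad(x\in7\mathcal B).\tag{C.4}$$
For any feasible $(u,a)$, let $e=x-u-\sum_{w\ne v}a_wz_w$. By (C.1), the objective in (3.2) is at least
$$\langle z_v,x\rangle-|e|+100|e|^2\ge\langle z_v,x\rangle-1/400.$$

Conversely, every $x\in7Q$ can be written as $u_0+\sum_wa_wz_w$, where $|u_0|\le7R$, $\|a\|_\infty\le7$ and $\|a\|_1\le7M$. Take $u=u_0+a_vz_v$, which has length at most $14R$, and keep the other coefficients. Then $e=0$, and
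$$h_v(x)\le\langle z_v,x\rangle+14M\lambda\le\langle z_v,x\rangle+1/400.$$

**Condition (a).** A convex function bounded in absolute value by $1/400$ on $7\mathcal B$ is $(1/200)$-Lipschitz on $6\mathcal B$. Apply this to $h_v-\langle z_v,\cdot\rangle$. Since $\|z_v\|_*\le1$, both parts of (a) follow from (C.4).

**Condition (b).** Let $x=-\frac12\sum_{w\in I}z_w$. Then $x\in Q$, and $|\langle z_w,x\rangle|\le(1+M\lambda)/2\le1$ for all $w$. Hence $x\in\mathcal B$. For $v\in I$,
$$h_v(x)\le-\tfrac12+\tfrac12M\lambda+\tfrac1{400}\le-0.49.$$

**Condition (c).** Let $x\in5\mathcal B\subseteq8\sqrt M\,\mathcal D$. Choose $\hat x\in\Gamma$ with $\|x-\hat x\|\le|x-\hat x|\le\delta/16$, so that $\hat x\in6\mathcal B$.

Let $b$ be the $n_0$-th smallest of the values $h_v(\hat x)$. Since $\hat x$ does not split, all but at most $2n_0$ of these values lie in $[b,b+\delta/4]$. By (a), the corresponding values at $x$ lie in an interval of length $\delta/2$.

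Next, suppose that $m\ge1$ indices satisfy $\langle z_v,x\rangle<-0.1$. Summing over them and using (C.1) gives $0.1\,m\le|x|\sqrt{m+m^2\lambda}$. Since $|x|^2\le50M$,
$$\frac1{100}\le\frac{50M}m+50M\lambda\le\frac{50M}m+\frac1{200}.$$
Thus $m\le10^4M\le d$. By (C.4), every other index satisfies $h_v(x)\ge-0.11$.

Let $\mathrm{Exc}(x)$ consist of both kinds of exceptional indices. It has at most $64d^3+d\le65d^3$ elements. ∎

### C.2 Proof of Lemma 3.4

Let $\varphi(y)$ be a measurable choice of a maximizer of $\langle y,\cdot\rangle$ over $P$. Then $\nabla H_P(u)=\mathbb E\varphi(g+u)$. For $|u|\le r\sqrt k$, define
$$A_u=\{y:\ \|U_r\varphi(y)-\nabla H_P(u)\|\le\eta/2\}.$$

Observe that $U_r\varphi(y+u/r)=U_r[\varphi(\cdot+u)](y)$. Applying Lemma A.1 to $\varphi(\cdot+u)$ gives
$$\mathbb E\|U_r\varphi(g+u/r)-\nabla H_P(u)\|\le\eta/4.$$
By Markov's inequality, $\mathbb P[g+u/r\in A_u]\ge1/2$. Since $|u/r|^2\le k$, (F5) yields $\mathbb P[g\in A_u]\ge e^{-k}/4$.

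If $\|\nabla H_P(u)-\nabla H_P(u')\|>\eta$, then $A_u$ and $A_{u'}$ are disjoint. So any family of these gradients with pairwise distances greater than $\eta$ has at most $4e^k$ members. A maximal such family provides the centers of the cover. ∎

### C.3 Proof of Theorem 3.6

Use Lemma 3.1 with $R=1$ and $N=(dK)^6$. We modify the instance of Appendix B.2 in two ways.

**Smoothing the norm term.** Replace $f_0$ by
$$f_0(x)=\min_e\big\{\|x-e\|+100|e|^2\big\}-2.$$
This function is convex and 1-Lipschitz. Since $\|e\|\le|e|$, it lies between $\|x\|-2-1/400$ and $\|x\|-2$.

Both $f_0$ and the $h_v$ are Euclidean Moreau envelopes, so their gradients are 200-Lipschitz in the Euclidean norm. By (3.3), each $\nabla f_i$, $0\le i\le M$, is $400M$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$.

**Smoothing the maximum.** Put $\theta=\delta/8$ and $q=1+1/\ln(M+1)$. For $a\in\mathbb R^{M+1}$, define
$$\mathcal S(a)=\max_p\Big\{\langle p,a\rangle-\frac\theta2\|p\|_q^2\Big\},$$
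where $p$ ranges over the probability simplex. This function is convex and nondecreasing in each coordinate, and $\max_ia_i-\theta/2\le\mathcal S(a)\le\max_ia_i$.

The function $\frac12\|p\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$, and $\|p\|_1\le e\|p\|_q$. Hence $\nabla\mathcal S$ is $(e^2\ln(M+1)/\theta)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

On the simplex, the partial derivatives of $\frac12\|p\|_q^2$ lie in $[0,1]$. The optimality conditions then force $p_i=0$ whenever $a_i<\max_ja_j-\theta$. Such coordinates can therefore be deleted without changing $\mathcal S$.

**The instance.** Let $\tilde f=\mathcal S(f_0,\dots,f_M)$ on $6\mathcal B$, and $\tilde f=f_0-\theta/2$ elsewhere. The two formulas agree for $4.5\le\|x\|\le6$, so $\tilde f$ is convex and 1-Lipschitz. By the chain rule, its gradient is Lipschitz with constant
$$L=400M+\frac{e^2\ln(M+1)}\theta\le CM\ln M.$$
Consequently,
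$$\|\nabla\tilde f(x)-\nabla\tilde f(y)\|_*\le\min\{2,L\|x-y\|\}\le2L^\kappa\|x-y\|^\kappa.$$

The margin $\delta/4$ in (B.2) exceeds $\theta$, so undisclosed pieces still have no effect near any query. The gap in (B.1) is now at least $0.14-\theta/2>1/8$. The argument of Appendix B.2 therefore applies to $\tilde f$. As in Theorem 3.2, it bounds the probability of success by $(dK)^{-M}$.

Taking $f=\tilde f/(2L^\kappa)$ proves the theorem at accuracy $1/(16L^\kappa)\ge c(M\ln M)^{-\kappa}$. ∎
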